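# Sharp Approximation Thresholds for Reducing Scenario Trees to a Prescribed Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scenario tree with $T$ stages and $N$ scenarios is to be replaced by a tree of prescribed structure that is closest to it in the nested distance of order one, for a metric cost on the scenarios. We determine, up to constant factors, how well this can be done in polynomial time. A backward algorithm that only deletes subtrees and redistributes their probabilities comes within a factor $19T$ of the minimal distance. Conversely, there is an absolute constant $a>0$ such that the factor $aT$ is NP-hard to achieve for every fixed $T\ge3$. If the original tree has stagewise constant branching and the prescribed structure does not exceed it, the factor $O(\log N/\log\log N)$ is attainable. This order is also optimal, unless all problems in NP have subexponential algorithms. The lower bounds hold for equally likely scenarios and the maximum norm, with the dimension of the data as part of the input. They use prescribed structures whose branching varies within a stage.

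## 1 Introduction

A convex multistage stochastic program has the form

$$\min\{\mathbb E_P f(\omega,u):\ u=(u_0,\dots,u_T)\in U,\ u\text{ nonanticipative}\}. \tag{1}$$

Here $\omega=(\omega^0,\dots,\omega^T)$ is a process with values in $\mathbb R^s$, the set $U$ is convex, and $f$ is convex in $u$. We assume that $|f(\omega,u)-f(\tilde\omega,u)|\le c(\omega,\tilde\omega)$ for some metric $c$.

For computations, $P$ is a *scenario tree*, that is, a finite rooted tree with all leaves at stage $T$. Every node $x$ carries a value in $\mathbb R^s$, and its children $j\in\mathrm{ch}(x)$ have positive conditional probabilities $p(j|x)$. The values on the path to a leaf $x$ form its scenario $\omega_x$. Information is described by the tree itself, so siblings may carry equal values.

The Kantorovich distance does not control the optimal value of (1), because it ignores information [9]. The *nested distance* of Pflug and Pichler [16,17] does. For nodes $x,y$ at the same stage of the same or of different trees, put $\rho(x,y):=c(\omega_x,\omega_y)$ at stage $T$. At earlier stages put

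$$\rho(x,y):=\min\Big\{\sum_{j,l}\pi_{jl}\,\rho(j,l):\ \pi\text{ is a coupling of }p(\cdot|x)\text{ and }p(\cdot|y)\Big\}. \tag{2}$$

By backward induction, $\rho$ satisfies the triangle inequality at every stage. The distance $\rho(P,Q)$ of two trees is that of their roots. It is the value of a linear program of polynomial size, and it bounds the change in the optimal value of (1) when $P$ is replaced by $Q$ [17].

A *structure* $\Theta$ is a rooted tree with all leaves at stage $T$, without values or probabilities. A node $y$ *fits* a node $\theta$ of $\Theta$ at the same stage if both are leaves, or if $\mathrm{ch}(y)$ can be mapped injectively into $\mathrm{ch}(\theta)$ so that every child fits its image. Thus, nodes of $\Theta$ may remain unused. A tree fits $\Theta$ if its root fits the root of $\Theta$. The optimal reduction problem is

$$D(P,\Theta):=\inf\{\rho(P,Q):\ Q\text{ fits }\Theta\}. \tag{3}$$

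An algorithm has *factor* $A$ if it always returns a tree $Q$ that fits $\Theta$ and satisfies $\rho(P,Q)\le A\,D(P,\Theta)$.

For $T=1$, problem (3) asks for the nearest measure with a given number of atoms. Restricting the atoms to the original scenarios gives the problem of Dupačová, Gröwe-Kuska and Römisch [6]. Heitsch and Römisch [7] developed fast forward and backward heuristics for it. Lacking error estimates, they tested these on regular trees with known minimal distances. Constant factors for $T=1$ follow from the theory of the $k$-median problem; see [3] and Rujeerapaiboon et al. [19].

For general $T$, problem (3) was studied by Kovacevic and Pichler [12], whose alternating minimization scheme was accelerated in [14]. Other methods merge or cluster nodes [5,8,10]. Stagewise quantization gives absolute error bounds under Lipschitz conditions on the transition kernels [18]. We know of no published bound that compares these multistage methods with the minimum in (3). Exact minimization is NP-hard already for $T=1$, and so is a related problem for Markov chains [2]. Such results do not say how the attainable accuracy depends on the horizon.

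In this paper we determine that dependence.

* **In terms of the horizon,** the best polynomial-time factor has order $T$, unless $\mathsf P=\mathsf{NP}$ (Theorems 2.5 and 4.1).
* **In terms of the number $N$ of original scenarios,** it has order $\log N/\log\log N$, unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$ (Theorems 2.5 and 4.2). This statement concerns trees with stagewise constant branching and structures that do not exceed that branching.

In Section 2 we develop the reduction algorithm and prove both upper bounds. In Section 3 we construct trees whose minimal distances differ by a factor of order $T$, depending on whether a graph has a small vertex cover. In Section 4 we deduce the lower bounds. They require nonuniform structures, and we do not claim them when only the number of scenarios, or one branching number per stage, is prescribed.

## 2 Scenario Tree Reduction

We assume that $P$ and $\Theta$ are given explicitly. The probabilities of $P$ and the distances $c$ between its scenarios are given as rational numbers. For nodes $x$ of $P$ and $\theta$ of $\Theta$ at the same stage, let

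$$D(x,\theta):=\inf\{\rho(x,y):\ y\text{ is a node of any scenario tree and fits }\theta\}.$$

We first record the redistribution rule of [6] in the form needed here.

**Lemma 2.1 (redistribution)** *For non-leaf nodes $x,y$ at the same stage,*

$$\rho(x,y)\ \ge\ \sum_{j\in\mathrm{ch}(x)}p(j|x)\min_{l\in\mathrm{ch}(y)}\rho(j,l). \tag{4}$$

*If $p(\cdot|y)$ is the image of $p(\cdot|x)$ under a map $j\mapsto l(j)$, then $\rho(x,y)\le\sum_jp(j|x)\rho(j,l(j))$.*

**Proof:** Every coupling in (2) costs at least the right-hand side of (4). The map defines a particular coupling. $\square$

The algorithm reduces every subtree of $P$ to every substructure of $\Theta$ at the same stage. An *$A$-table at stage $t$* assigns to each pair $x,\theta$ at stage $t$ a node $R(x,\theta)$, together with its subtree, such that

* $R(x,\theta)$ fits $\theta$ and has the same values as $x$ at stages $0,\dots,t$;
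* all scenarios through $R(x,\theta)$ are scenarios of $P$;
* $V(x,\theta):=\rho(x,R(x,\theta))\le A\,D(x,\theta)$.

At stage $T$, the choice $R(x,\theta)=x$ gives a $1$-table. Applying a constant-factor clustering algorithm as a black box would multiply $A$ by a constant at every stage. The next result only adds a constant. Its rounding scheme adapts those for the $k$-median and matroid median problems [3,4,13], with thresholds chosen so that the inherited error is not amplified.

**Proposition 2.2 (one stage)** *Let $A\ge1$. From an $A$-table at stage $t+1$, an $(A+18)$-table at stage $t$ can be computed in polynomial time.*

**Proof:** Fix $x,\theta$ at stage $t$. Write $p_j=p(j|x)$ and $F=\mathrm{ch}(x)\times\mathrm{ch}(\theta)$. For $j\in\mathrm{ch}(x)$ and $f=(i,\tau)\in F$ put

$$r(j,f):=\max\{V(f)/A,\ \rho(j,i)/2\},\qquad C(j,f):=\rho(j,i)+V(f).$$

Then $\rho(j,R(f))\le C(j,f)\le(A+2)\,r(j,f)$. Consider the linear program

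$$\min\Big\{\sum_{j,f}p_j\,r(j,f)\,\xi_{jf}:\ \sum_f\xi_{jf}=1,\ \ 0\le\xi_{jf}\le\eta_f,\ \ \sum_i\eta_{(i,\tau)}\le1\Big\}. \tag{5}$$

*The value of (5) is at most $D(x,\theta)$.* Let $y$ fit $\theta$. For a child $l$ of $y$, let $\tau_l$ be its image in $\mathrm{ch}(\theta)$, let $i_l$ be a child of $x$ closest to $l$, and put $f_l=(i_l,\tau_l)$. For every $j$,

$$V(f_l)/A\le D(i_l,\tau_l)\le\rho(i_l,l)\le\rho(j,l),\qquad \rho(j,i_l)\le2\rho(j,l).$$

Hence $r(j,f_l)\le\rho(j,l)$. Set $\eta_{f_l}=1$ for all $l$, and assign each $j$ to $f_l$ for a closest $l$. By (4), this solution costs at most $\rho(x,y)$.

*Centers.* Take an optimal solution of (5) and put $r_j=\sum_fr(j,f)\xi_{jf}$. Scan the children $j$ in order of nondecreasing $r_j$. If an earlier center $k$ satisfies $\rho(j,k)\le8r_j$, attach $j$ to one such center. Otherwise make $j$ a center, attached to itself. Let $W_k$ be the probability attached to $k$. Then

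$$\sum_kW_kr_k\le\sum_jp_jr_j\le D(x,\theta),$$

and distinct centers satisfy $\rho(k,k')>8\max\{r_k,r_{k'}\}$. We shall find $S\subseteq F$, containing at most one pair for each $\tau$, such that

$$\sum_kW_k\min_{f\in S}C(k,f)\le(A+10)\sum_kW_kr_k. \tag{6}$$

If there is only one center $k$, a single pair minimizing $r(k,\cdot)$ suffices.

Otherwise, let $n(k)$ be a nearest other center, and put

$$\gamma_k:=\tfrac14\rho(k,n(k))>2r_k,\qquad F_k:=\{f:\ r(k,f)<\gamma_k\}.$$

The sets $F_k$ are disjoint, since a common element would give $\rho(k,k')<2\gamma_k+2\gamma_{k'}\le\rho(k,k')$. By Markov's inequality, $\sum_{f\in F_k}\xi_{kf}>1/2$.

Scan the centers in order of nondecreasing $\gamma_k$, and match $k$ with $n(k)$ if both are still unmatched. For every $k$ there is then a matched pair $\{k',k''\}$ with $k'\in\{k,n(k)\}$ and $\rho(k',k'')\le4\gamma_k$. In particular $\gamma_{k'},\gamma_{k''}\le\gamma_k$, and so

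$$C(k,f)\le(4+4+2)\gamma_k+A\gamma_k\qquad(f\in F_{k'}\cup F_{k''}). \tag{7}$$

*Rounding.* Over vectors $z\ge0$ indexed by $\bigcup_kF_k$, minimize

$$\sum_kW_k\Big(\sum_{f\in F_k}r(k,f)z_f+\gamma_k\big(1-z(F_k)\big)\Big) \tag{8}$$

subject to $\sum_iz_{(i,\tau)}\le1$ for all $\tau$, $z(F_k)\le1$ for all $k$, and $z(F_{k'}\cup F_{k''})\ge1$ for all matched pairs. Here $z(\cdot)$ denotes the sum over a set.

The vector $z_f=\xi_{kf}$ $(f\in F_k)$ is feasible and has value at most $\sum_kW_kr_k$. The constraint sets form two laminar families, so the constraint matrix is totally unimodular [20, Chapter 41]. We can therefore compute an optimal $0$–$1$ vector. Let $S$ be its support. If $S$ meets $F_k$, we use $C\le(A+2)r$. If it does not, we use (7). Comparison with (8) proves (6).

*The reduced tree.* Send each $p_j$ to a pair $f\in S$ minimizing $C(j,f)$, breaking ties by a fixed order. The trees $R(f)$ that receive positive probability become the children of $R(x,\theta)$. This node fits $\theta$. By Lemma 2.1, the triangle inequality and (6),

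$$V(x,\theta)\le8\sum_jp_jr_j+(A+10)\sum_kW_kr_k\le(A+18)D(x,\theta).\qquad\square$$

For each $i$, at most one pair $(i,\tau)$ receives probability in the last step. Repeated use of Proposition 2.2 therefore produces a *reweighted subtree* of $P$, that is, a subtree with new conditional probabilities.

Next we treat several stages at once. Call $(P,\Theta)$ *regular* if there are numbers $d_1,\dots,d_T$ such that each node at stage $t-1$ has exactly $d_t$ children in $P$ and at most $d_t$ children in $\Theta$. Values and probabilities remain arbitrary, and $N=d_1\cdots d_T$.

**Proposition 2.3 (a block of stages)** *Let $(P,\Theta)$ be regular, $t<t'$ and $\Lambda=d_{t+1}\cdots d_{t'}$. From an $A$-table at stage $t'$, an $(A+2)$-table at stage $t$ can be computed in time $8^{\Lambda^2}$ times a polynomial.*

**Proof:** Fix $x,\theta$ at stage $t$. Let $X_h$ and $Y_h$ be their respective sets of descendants at stage $h$, for $t\le h\le t'$.

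For $\tau\in Y_h$ with $h<t'$, consider nonnegative variables $\pi(j,\sigma|i,\tau)$, where $i\in X_h$, $j\in\mathrm{ch}(i)$ and $\sigma\in\mathrm{ch}(\tau)$. Let $\Pi_\tau$ be the nonempty polytope on which

$$\sum_\sigma\pi(j,\sigma|i,\tau)=p(j|i),\qquad w(\sigma|\tau):=\sum_j\pi(j,\sigma|i,\tau)\ \text{ is independent of }i.$$

Given a point of every $\Pi_\tau$, multiplication along pairs of paths defines a probability distribution $\pi(z,\sigma)$ on $X_{t'}\times Y_{t'}$.

Let $\varphi$ map each $Y_h$ into $X_h$ and preserve the parent relation. It need not be injective. Put

$$G(\varphi,\pi):=\sum_{z\in X_{t'},\,\sigma\in Y_{t'}}\pi(z,\sigma)\big[\rho(z,\varphi(\sigma))+V(\varphi(\sigma),\sigma)\big].$$

Give each $\tau$ the value of $\varphi(\tau)$ and the probabilities $w(\cdot|\tau)$. Attach $R(\varphi(\sigma),\sigma)$ at each $\sigma\in Y_{t'}$, and remove nodes of probability zero. The resulting tree fits $\theta$ and uses only scenarios of $P$. By (2), its distance from $x$ is at most $G(\varphi,\pi)$.

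We claim that $\min G\le(A+2)D(x,\theta)$. Let $y$ fit $\theta$, and identify its descendants with their images in $\Theta$. At used nodes $\tau$, take the optimal couplings in (2), extended by zero. At unused nodes take any point of $\Pi_\tau$. Then $\rho(x,y)=\sum\pi(z,\sigma)\rho(z,\sigma)$, where the sum runs over used $\sigma$.

Choose $\varphi$ at random, starting from $\varphi(\theta)=x$. Given $\varphi(\tau)=i$, map a used child $\sigma$ to $j$ with probability $\pi(j,\sigma|i,\tau)/w(\sigma|\tau)$. Map unused children to arbitrary children of $i$. For used $\sigma\in Y_{t'}$, the law of $\varphi(\sigma)$ is then $\pi(\cdot,\sigma)$, normalized. Moreover,

$$\rho(z,\varphi(\sigma))+V(\varphi(\sigma),\sigma)\le\rho(z,\sigma)+(A+1)\rho(\varphi(\sigma),\sigma).$$

Thus $\mathbb E\,G\le(A+2)\rho(x,y)$, which proves the claim.

It remains to minimize $G$. A map $\varphi$ is determined by its restriction to $Y_{t'}$, so there are at most $\Lambda^\Lambda\le2^{\Lambda^2}$ maps. For fixed $\varphi$, the function $G$ is affine on each $\Pi_\tau$ separately. Hence it has a minimizer consisting of vertices.

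If $d_{h+1}=1$, the polytopes at stage $h$ are single points. Every other stage contributes at most $|X_{h+1}|^2$ variables, and $|X_{h+1}|\ge2|X_h|$ there. These stages have at most $2\Lambda^2$ variables in total. A vertex is determined by its support, from which it is found by solving a linear system. It therefore suffices to examine $4^{\Lambda^2}$ supports for each $\varphi$. $\square$

**Algorithm 2.4 (blockwise backward reduction)** Let $T=t_0>t_1>\dots>t_K=0$. Blocks of more than one stage are allowed only if $(P,\Theta)$ is regular.

* **Step 0:** Set $R(x,\theta):=x$ for all leaves $x,\theta$, and $A:=1$.
* **Step $h$ $(1\le h\le K)$:** Compute a table at stage $t_h$ from the $A$-table at stage $t_{h-1}$. Use Proposition 2.2 if $t_{h-1}-t_h=1$, and Proposition 2.3 otherwise. Set $A:=A+18$.
* **Step $K+1$:** Return the table entry of the two roots.

For $N\ge4$ write $\ell(N):=\log_2N/\log_2\log_2N$.

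**Theorem 2.5 (error estimates)** *Let $c$ be any metric.*

*(a) For all $P$ and $\Theta$, one can compute in polynomial time a reweighted subtree $Q$ of $P$ that fits $\Theta$ and satisfies $\rho(P,Q)\le19T\,D(P,\Theta)$.*

*(b) If $(P,\Theta)$ is regular and $N\ge4$, one can compute in polynomial time a tree $Q$ that fits $\Theta$ and satisfies*

$$\rho(P,Q)\le\min\{19T,\ 19+72\,\ell(N)\}\,D(P,\Theta).$$

*The degrees of the polynomials do not depend on $T$.*

**Proof:** Algorithm 2.4 has factor $1+18K\le19T$. For (a), use single stages.

For (b), put $\Lambda_*=\sqrt{\log_2N}$ and form blocks backward from $T$. If the next branching number exceeds $\Lambda_*$, its stage is a block by itself. Otherwise take the longest block whose product of branching numbers is at most $\Lambda_*$. Any two consecutive blocks then have product greater than $\Lambda_*$. Hence $\lfloor K/2\rfloor\le2\ell(N)$ and $1+18K\le19+72\ell(N)$. Whenever Proposition 2.3 is used, $8^{\Lambda^2}\le N^3$.

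All conditional probabilities in the tables are sums of those of $P$, or sums of coordinates of vertices of the polytopes $\Pi_\tau$. These polytopes depend only on $P$ and $\Theta$. Thus the encoding lengths of all table entries, and of their nested distances, obey one polynomial bound throughout the algorithm. $\square$

## 3 Minimal distances of scenario trees

We now construct regular pairs whose minimal distances can be estimated from both sides. Fix an integer $\Delta\ge3$ and $\varepsilon\in(0,1]$, and put

$$m:=\Delta+1,\qquad\lambda:=1-\frac1m,\qquad\alpha:=\frac{\varepsilon}{4m\Delta}.$$

Consider a graph with edge set $E$, maximum degree at most $\Delta$ and no isolated vertices. Let $k$ be a positive integer with $k\le|E|\le\Delta k$.

Colour the vertices properly with $1,\dots,m$, and denote the colour of $v$ by $\chi(v)$. Enlarge each edge by a new private vertex of every missing colour. An edge is now a tuple $e=(e_1,\dots,e_m)$ with $\chi(e_i)=i$. The minimum size of a vertex cover is unchanged, since a private vertex can be replaced by an original endpoint.

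Let $L\ge1$, and choose a prime $q>\max\{m|E|,2L\}$. Identify the vertices with distinct elements of the field $\mathbb F_q$.

**The tree $P$.** There are $L$ rounds of three stages, so $T=3L$. A node at the start of a round has a *label* $b\in\mathbb F_q$, and the root has label $0$. A round consists of three uniform branchings.

1. Choose $(e,g)\in E\times\mathbb F_q$.
2. Choose a colour $i\in\{1,\dots,m\}$. The resulting node has *state* $(v,z):=(e_i,\ g+ib)$.
3. Choose a *key* $\kappa\in\mathbb F_q$. The new label is $z+\kappa v$.

The third step is the usual affine hash, and it keeps the set of labels from growing. The tree has

$$N=(mq^2|E|)^L \tag{9}$$

equally likely scenarios.

The *record* of a node is the sequence of colours and keys on its path. The *outcome* of a leaf consists of its record and its label. Encode the outcomes by distinct vectors in $\{0,1\}^s$, where $s=\lceil\log_2N\rceil$. Each leaf carries its code, and all other nodes carry $0$. For $c(\omega,\tilde\omega)=\|\omega-\tilde\omega\|_\infty$, two scenarios have distance $0$ if their outcomes agree and distance $1$ otherwise.

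Consequently, nodes at the same stage with different records have distance $1$. Two nodes after the second step of a round with the same record and state have distance $0$.

**The structure $\Theta=\Theta_L$.** Let $\Theta_0$ be a single node. The root of $\Theta_{l+1}$ has $kq$ children. Each of them has $m$ children, one called *wide* and the other $m-1$ called *narrow*. Below a wide node we place the full structure of the corresponding subtree of $P$. A narrow node has $q$ children, each the root of a copy of $\Theta_l$. Since $k\le|E|$, the pair $(P,\Theta)$ is regular.

The idea is as follows. A vertex cover lets the reduced tree meet the original one with probability $1/m$ in every round, whatever the current label. After a meeting it follows the original exactly. Without a small cover, a fixed fraction of these attempts fails in every round. The first proposition shows that the errors left by such failures decay essentially no faster than $\lambda^l$ over $l$ rounds, so they add up.

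**Proposition 3.1 (separation)** *Consider two nodes of $P$ after the second step of a round that is followed by $l$ further rounds. If their states differ, their distance is at least $\lambda^l/2$.*

**Proof:** Put $\beta=\lambda(1-1/q)$. We show by induction on $l$ that nodes with different labels and $l$ rounds remaining have distance at least $\beta^l$. This is clear for $l=0$. Assume it for $l$.

If $(v,z)\ne(v',z')$, then $z+\kappa v=z'+\kappa v'$ holds for at most one key. Children with different keys have distance $1$. By (4), nodes with these two states have distance at least

$$(1-1/q)\beta^l. \tag{10}$$

Now take nodes with labels $b\ne b'$ and $l+1$ rounds remaining, and arbitrary children $(e,g)$ and $(e',g')$ of them. The equation $g+ib=g'+ib'$ holds for at most one colour $i$. Nodes with different colours have distance $1$. By (4) and (10), the two children have distance at least $\lambda(1-1/q)\beta^l=\beta^{l+1}$. The same bound follows for their parents, which completes the induction.

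Finally, (10) is at least $(1-1/q)^L\lambda^l\ge\lambda^l/2$, because $l<L$ and $q>2L$. $\square$

**Proposition 3.2 (small cover)** *If there is a vertex cover of size at most $k$, then some reweighted subtree $Q$ of $P$ fits $\Theta$ and satisfies $\rho(P,Q)\le\lambda^L$.*

**Proof:** Assign to each edge $e$ a vertex $v(e)\in e$ of the cover. For each vertex $v$ used in this way, fix an edge $e^v$ with $v(e^v)=v$.

We prove a stronger statement by induction on $l$. For every node $\bar x$ with $l$ rounds remaining, there is a reweighted subtree $y$ at $\bar x$ that fits $\Theta_l$ and satisfies

$$\rho(x,y)\le\lambda^l\quad\text{for every node }x\text{ at that stage with the same record as }\bar x. \tag{11}$$

For $l=0$ take $y=\bar x$.

Let $\bar x$ have label $\bar b$ and $l+1$ rounds remaining. Keep its children $(e^v,g)$, $g\in\mathbb F_q$, with probabilities

$$\frac{|\{e:\ v(e)=v\}|}{q|E|}.$$

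There are at most $kq$ of them. Below $(e^v,g)$ keep all colours and keys, with their original probabilities. Below colour $\chi(v)$ keep the whole subtree, using the wide node. Below the other colours apply the induction hypothesis at the start of the next round.

Let $x$ have the same record as $\bar x$, and label $b$. Couple its child $(e,g)$ with

$$\big(e^v,\ g+\chi(v)(b-\bar b)\big),\qquad v=v(e).$$

The marginals are correct, since translations preserve the uniform distribution on $\mathbb F_q$. Then couple equal colours and equal keys.

With probability $1/m$ the colour is $\chi(v)$. Both states are then $(v,\ g+\chi(v)b)$, and the remaining distance is $0$. Otherwise the records still agree, and the remaining distance is at most $\lambda^l$. This proves (11) for $l+1$. $\square$

**Proposition 3.3 (no small cover)** *If every vertex cover has at least $(1+\varepsilon)k$ elements, then every scenario tree $Q$ that fits $\Theta$ satisfies $\rho(P,Q)\ge\alpha L\lambda^L$.*

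**Proof:** Put $\delta_l=\alpha l\lambda^l$. Since $l\lambda^l\le\sum_{j\ge1}\lambda^j=m-1$, we have $\delta_l\le1/4$. We show by induction that

$$\rho(x,y)\ge\delta_l \tag{12}$$

for every node $x$ of $P$ with $l$ rounds remaining and every node $y$, of any tree, that fits $\Theta_l$. The case $l=0$ is trivial.

Let $x$ have label $b$ and $l+1$ rounds remaining, and let $y$ fit $\Theta_{l+1}$. Fix an embedding, so that each grandchild of $y$ is either wide or narrow. By the induction hypothesis and (4), a narrow grandchild of $y$ has distance at least $\delta_l$ from every grandchild of $x$.

Take $x'\in\mathrm{ch}(x)$ and $y'\in\mathrm{ch}(y)$. The children $x'_1,\dots,x'_m$ of $x'$ have mutual distance $1$. Say that $y'$ *hits* $x'$ if $y'$ has a wide child at distance less than $\lambda^l/4$ from some $x'_i$. We claim that

$$\rho(x',y')\ge\begin{cases}\lambda\delta_l&\text{always},\\[2pt]\lambda\delta_l+\dfrac{\lambda^l}{4m}&\text{if }y'\text{ does not hit }x'.\end{cases} \tag{13}$$

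Let $\mu_i$ be the distance from $x'_i$ to the nearest child of $y'$. By (4), $\rho(x',y')\ge\frac1m\sum_i\mu_i$. Any node is at distance less than $1/2$ from at most one $x'_i$. As $y'$ has at most one wide child, at most one $\mu_i$ is smaller than $\delta_l$. This gives the first bound in (13).

Suppose that $y'$ does not hit $x'$. There are two cases.

*Case (1): some $\mu_i$ is at least $1/2$.* Then

$$\sum_i\mu_i\ge\tfrac12+(m-2)\delta_l\ge(m-1)\delta_l+\tfrac14.$$

*Case (2): all $\mu_i$ are smaller than $1/2$.* The nearest children of the $x'_i$ are then distinct. Hence $y'$ has exactly $m$ children, and each is nearest to exactly one $x'_i$. The narrow children contribute at least $\delta_l$ each, and the wide child contributes at least $\lambda^l/4$.

In both cases $\sum_i\mu_i\ge(m-1)\delta_l+\lambda^l/4$, which proves (13).

Next we count the hits. By Proposition 3.1, all grandchildren of $x$ at distance less than $\lambda^l/4$ from a given wide node have one and the same state $(v,z)$. Thus, if $y'$ hits anything, there are a single vertex $v$ and a single element $g=z-\chi(v)b$ such that $y'$ hits only children $(e,g)$ with $v\in e$.

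Let $h_g$ be the number of children of $y$ associated in this way with $g$. Then $\sum_gh_g\le kq$. A set of at most $h_g$ vertices misses at least $(1+\varepsilon)k-h_g$ edges, since adding one vertex per missed edge produces a cover. The number of children of $x$ that are not hit at all is therefore at least

$$\sum_{g\in\mathbb F_q}\big((1+\varepsilon)k-h_g\big)\ge\varepsilon kq.$$

Their total conditional probability is at least $\varepsilon k/|E|\ge\varepsilon/\Delta$. From (4) and (13) we obtain

$$\rho(x,y)\ge\lambda\delta_l+\frac{\varepsilon}{\Delta}\cdot\frac{\lambda^l}{4m}=\alpha l\lambda^{l+1}+\alpha\lambda^l\ge\delta_{l+1}.\qquad\square$$

## 4 Complexity Results

We use the following consequence of the PCP theorem [1] and the reductions of Papadimitriou and Yannakakis [15].

> There are constants $\Delta\ge3$ and $\varepsilon\in(0,1]$ such that, given a graph of maximum degree at most $\Delta$ and a positive integer $k$, it is NP-hard to distinguish whether some vertex cover has size at most $k$ or every vertex cover has size at least $(1+\varepsilon)k$.

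We call this the *gap problem* and use these constants in Section 3. Instances violating $k\le|E|\le\Delta k$ are decided immediately, and isolated vertices can be removed.

**Theorem 4.1 (dependence on the horizon)** *There is an absolute constant $a>0$ with the following property. Unless $\mathsf P=\mathsf{NP}$, for no fixed $T\ge3$ does problem (3) have a polynomial-time algorithm with factor $aT$. This holds for regular pairs with equally likely scenarios and the maximum norm, the dimension being part of the input. It remains true if the algorithm may return any tree that fits $\Theta$ and is compared only with the best reweighted subtree that fits $\Theta$.*

**Proof:** Take $L=\lfloor T/3\rfloor$ and $a=\alpha/6$, so that $aT<\alpha L$. Construct $(P,\Theta)$ as in Section 3, with the smallest admissible prime $q$, and prepend $T-3L$ stages without branching. By (9), this takes polynomial time for fixed $T$.

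If there is a cover of size at most $k$, Proposition 3.2 shows that the algorithm returns a tree at distance at most $aT\lambda^L<\alpha L\lambda^L$. In the other case, no such tree exists by Proposition 3.3. Computing the nested distance of the output thus decides the gap problem. $\square$

Let $\mathsf{SUBEXP}=\bigcap_{\nu>0}\mathsf{DTIME}(2^{n^\nu})$. The assumption $\mathsf{NP}\not\subseteq\mathsf{SUBEXP}$ follows from the exponential time hypothesis [11].

**Theorem 4.2 (dependence on the number of scenarios)** *If $\mathsf{NP}\not\subseteq\mathsf{SUBEXP}$, there is $a'>0$ such that problem (3) has no polynomial-time algorithm with factor $a'\ell(N)$. This holds for regular pairs with equally likely scenarios and the maximum norm, the horizon and the dimension being part of the input.*

**Proof:** Write $M=|E|$, and assume $M\ge2$. By the hypothesis and NP-hardness, there is $\nu\in(0,1)$ such that the gap problem cannot be solved in time $2^{O(M^{2\nu})}$.

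Use the construction with $L=\lceil M^\nu\rceil$ and $q=O(M)$. By (9), there is an absolute constant $C$ with $L\le\log_2N\le CL\log_2M$. Hence $\ell(N)\le CL/\nu$.

If $a'<\alpha\nu/C$, then $a'\ell(N)<\alpha L$. As in the previous proof, an algorithm with this factor would decide the gap problem. It would do so in time $N^{O(1)}=2^{O(M^\nu\log M)}$, a contradiction. $\square$

Together with Theorem 2.5, these results give the two thresholds stated in the introduction. Three remarks describe their scope.

*Other norms.* The proofs in Section 3 use only that $c$ is a metric and that distinct outcomes are equidistant. Encoding the outcomes by unit vectors gives the same gaps for every $\ell_p$-norm, including the Euclidean norm, and for sums of such norms over the stages.

*Distinct values.* The equal values at siblings are inessential. Perturb the non-leaf values by at most $\alpha\lambda^L/2$ so that siblings differ. By the triangle inequality, the two bounds on $D(P,\Theta)$ become $2\lambda^L$ and $\alpha L\lambda^L/2$. Only the constants change.

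*Higher orders.* Let $\rho_r$ be the $r$-th root of the recursion (2) started from $c^r$, for $1<r<\infty$. The subtree of Proposition 3.2 satisfies $\rho_r(P,Q)^r\le\lambda^L$. For an arbitrary $Q$, replace its non-leaf values by $0$ and its leaf values by nearest outcome codes. The resulting tree $Q'$ satisfies $\rho(P,Q')\le2^r\rho_r(P,Q)^r$. By Proposition 3.3, a factor of order $T^{1/r}$ is therefore NP-hard to achieve for $\rho_r$. We do not know whether this order is sharp.
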